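# On the Necessity of Unambiguity for the Semiring Computation of the Relative Entropy of Probabilistic Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cortes, Mohri, Rastogi and Riley reduced the relative entropy of two unambiguous probabilistic automata to a shortest distance over the entropy semiring. We determine exactly how far this method extends. A weighted automaton generating the terms of $D(A\|B)$ exists if and only if the likelihood ratio $A/B$ is computed by an unambiguous automaton. This holds for arbitrary real weights, and remains true if one allows any semiring whose elements are tuples of reals and whose operations are built from arithmetic, comparisons, exp and log. For rational weights, the condition is decidable.

For the entropy, we prove a stronger converse. With rational weights, the contributions of the strings of length $n$ satisfy a linear recurrence with polynomial coefficients if and only if the automaton is equivalent to an unambiguous one. This identifies the hidden Markov processes with rational parameters whose block entropies are holonomic.

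Finally, we treat norms defined by monoid morphisms. In particular, unambiguity is necessary for the $L_\alpha$-norm exactly when $\alpha$ is irrational.

## 1. Introduction

Language models, speech recognition lattices and models of biological sequences are commonly represented by probabilistic automata and compared by their relative entropy,

$$D(A\|B)=\sum_{x\in\Sigma^*}A(x)\log\frac{A(x)}{B(x)}.\tag{1}$$

Carrasco [1997] gave an iterative procedure for this sum in the deterministic case. Cortes et al. [2008] gave an exact algorithm for unambiguous automata. They generate the terms of (1) with automata over the *entropy semiring*, also known as the expectation semiring [Eisner, 2001], and add them up with a shortest-distance algorithm. They obtain the entropy and other norms in the same way.

Their construction uses unambiguity to split the logarithm of a probability into a sum along one path. This leaves open whether a different construction, with more states or a richer semiring, could do without it. Their PSPACE-hardness result does not settle the matter: it concerns the worst case, and it excludes no construction of large size. We therefore ask: *for which probabilistic automata is the relative entropy a shortest-distance problem?* To our knowledge, this question has not been considered before.

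The answer depends only on the likelihood ratio. A shortest-distance formulation exists exactly when $A/B$ is unambiguous, and the entropy semiring then suffices (Theorem 13). This class contains pairs in which neither automaton can be disambiguated, and membership in it is decidable (Theorem 10). Outside it, the terms of (1) cannot even be produced by a one-pass machine with finitely many real registers, arithmetic operations and comparisons.

One might still hope for a weighted graph that ignores individual strings and only produces the right total at each length. For the entropy of an automaton with rational weights, we show that this gains nothing (Theorem 18). The entropy of hidden Markov processes has resisted closed forms since Blackwell [1957]. Our result says exactly when their block entropies obey a linear recurrence.

Section 2 fixes the notation and Section 3 defines shortest-distance formulations. Section 4 studies pairs with an unambiguous ratio. Section 5 proves that no other pair admits a formulation and discusses related work. Section 6 treats totals by length, and Section 7 treats norms.

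## 2. Preliminaries

### 2.1. *Weighted Automata and Series*

A *series* is a function $f:\Sigma^*\to\mathbb R$, where $\Sigma$ is a finite alphabet. Its support is $\operatorname{supp}f=\{x:f(x)\ne0\}$. It is *rational* if a weighted automaton over $(\mathbb R,+,\times)$ computes it, or equivalently if its Hankel matrix $(f(xy))_{x,y}$ has finite rank. Rational series are closed under linear combinations and pointwise products [Berstel and Reutenauer, 1988]. The product is computed by the intersection $A\cap B$.

Automata have no $\epsilon$-transitions, and $A(x)$ denotes the weight that $A$ assigns to $x$. A *non-negative* automaton has weights in $\mathbb R_+$. We delete its zero weights, so that it accepts exactly the regular language $\operatorname{supp}A$. It is *probabilistic* if $\sum_xA(x)=1$, and *unambiguous* if no string labels two successful paths.

A non-negative series is *unambiguous* if some unambiguous non-negative automaton computes it. Such series are closed under pointwise products. They are also closed under real powers taken on the support, since the power can be applied to each weight. An automaton whose series is not unambiguous is *inherently ambiguous*.

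By iterating a cycle, one sees that an unambiguous series that is positive on $\mathtt a^*$ is geometric along some arithmetic progression of lengths. For example, $\mathtt a^n\mapsto(n+1)2^{-n}$ is not unambiguous.

**Definition 1.** *The* ratio *of two non-negative automata $A$ and $B$ is the series $R$ equal to $A(x)/B(x)$ on $\operatorname{supp}A\cap\operatorname{supp}B$ and to $0$ elsewhere.*

Let $Q$ be the disjoint union of the state sets of $A$ and $B$. Let $u_x\in\mathbb R_+^Q$ list the total weights with which $x$ leads from the initial states to each state. Let $v_y\in\mathbb R_+^Q$ list those with which $y$ leads from each state to the final states. Then

$$A(xy)=a(u_x,v_y),\qquad B(xy)=b(u_x,v_y),\tag{2}$$

where $a$ and $b$ are the dot products over the states of $A$ and of $B$ respectively. By non-negativity, the supports of the vectors $u_x$ and $v_y$ determine whether each of these two numbers is zero.

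### 2.2. *Definable Sets and Analytic Functions*

A set or map is *definable* if it is first-order definable, with real parameters, in $(\mathbb R,+,\times,<,\exp)$. Every definable subset of $\mathbb R$ is a finite union of points and intervals [Wilkie, 1996]. Every definable set is a finite union of analytic cells, or *cells* for short, which are definable connected real-analytic submanifolds [van den Dries and Miller, 1994]. We also use the following standard facts [van den Dries, 1998].

- Definable maps do not increase dimension.
- A definable subset of a cell, with empty interior in that cell, has smaller dimension than the cell.
- For a definable $T\subseteq\mathbb R^k$, the points of $\mathbb R^{k-1}$ over which $T$ has an infinite fiber form a definable set. If this set has dimension $k-1$, then $T$ has dimension $k$.
- A definable function on $\mathbb R$ is $C^1$ outside a finite set.

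The analytic functions on a cell form an integral domain. All fields of functions below are subfields of its fraction field, and transcendence degrees are over $\mathbb R$ unless stated otherwise.

**Theorem 2 ([Ax, 1971]).** *Let $\eta_1,\dots,\eta_k$, $k\ge1$, be analytic functions on a cell that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(\eta_1,\dots,\eta_k,e^{\eta_1},\dots,e^{\eta_k})$ has transcendence degree greater than $k$.*

## 3. Shortest-Distance Formulations

### 3.1. *Definition*

The entropy semiring is $\mathbb R^2$ with componentwise addition and the product $(s,t)\otimes(s',t')=(ss',st'+s't)$. The result of a computation is read from the second component. We allow a much wider choice of semirings and readings.

**Definition 3.** *A semiring $\mathbb K\subseteq\mathbb R^d$ is* tame *if $\mathbb K$, $\oplus$ and $\otimes$ are definable. A* readout *is a definable map $\theta:\mathbb K\to\mathbb R$ with $\theta(w\oplus w')=\theta(w)+\theta(w')$. A* shortest-distance formulation *of a series $g$ is a weighted automaton $G$ over a tame semiring, together with a readout, such that $\theta(G(x))=g(x)$ for all $x$.*

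The additivity of $\theta$ is what turns $\oplus$-sums of path weights into ordinary sums of values of $g$. Tame semirings include all finite-dimensional real algebras, as well as the logarithmic versions of the probability and entropy semirings used in practice. Symbols such as $\pm\infty$ can be coded with an extra coordinate.

**Lemma 4.** *For a tame semiring $\mathbb K\subseteq\mathbb R^d$ with readout $\theta$, the matrix $(\theta(w\otimes w'))_{w,w'\in\mathbb K}$ has rank at most $d$. A series admits a shortest-distance formulation if and only if it is rational, and it then admits one over the entropy semiring.*

**Proof.** Suppose that the columns indexed by $w_1,\dots,w_k$ are linearly independent. The map $\chi(w)=(\theta(w\otimes w_j))_{j\le k}$ is definable, and it is additive by distributivity. Its image thus contains $0$, is closed under addition, and spans $\mathbb R^k$. After a linear change of coordinates, the image contains $\mathbb N^k$.

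A definable subset of $\mathbb R^k$ containing $\mathbb N^k$ has dimension $k$. This follows by induction, since its fibers over $\mathbb N^{k-1}$ are infinite. Hence $k\le d$.

Let $(G,\theta)$ be a formulation of $g$. Splitting paths at the state reached after $x$ gives

$$g(xy)=\sum_q\theta(\lambda_q(x)\otimes\rho_q(y)),$$

where $\lambda_q(x)$ and $\rho_q(y)$ are the forward and backward weights at state $q$. Each summand has rank at most $d$, so $g$ is rational.

Conversely, take a real automaton for $g$. Replace each initial or transition weight $w$ by $(w,0)$ and each final weight $w$ by $(0,w)$. Over the entropy semiring, $x$ then has weight $(0,g(x))$. □

### 3.2. *Algebraic Rank*

Our impossibility result also covers non-linear computations.

**Definition 5.** *A* register machine *consists of an initial vector in $\mathbb R^m$, a semialgebraic update $\mathbb R^m\to\mathbb R^m$ for each letter, and a semialgebraic output map $\mathbb R^m\to\mathbb R$. A series $g$ has* algebraic rank at most $m$ *if, for all strings $y_0,\dots,y_m$, some non-zero real polynomial $P$ satisfies*

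$$P(g(xy_0),\dots,g(xy_m))=0\quad\text{for all }x\in\Sigma^*.\tag{3}$$

Register machines include one-pass programs using $+,-,\times,\div$ and comparisons, and recurrent networks with ReLU activations. Condition (3) is a version for strings of the cancelling polynomials of Cadilhac et al. [2020].

**Lemma 6.** *Every rational series is computed by a register machine. Every series computed by a register machine has finite algebraic rank.*

**Proof.** A real weighted automaton is a register machine with linear maps. For a machine with $m$ registers, the vector $(g(xy_j))_{0\le j\le m}$ is a semialgebraic function of the registers after reading $x$. It therefore ranges in a semialgebraic subset of $\mathbb R^{m+1}$ of dimension at most $m$. Such a set lies in an algebraic hypersurface. □

## 4. Probabilistic Automata with an Unambiguous Ratio

### 4.1. *Exact Algorithm*

Whenever we consider $D(A\|B)$, we assume that $\operatorname{supp}A\subseteq\operatorname{supp}B$, since it is infinite otherwise. We first adapt the construction of Cortes et al. [2008]. Nederhof and Satta [2004] already used the fact that the factor outside the logarithm may be ambiguous.

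**Proposition 7.** *Let $A$ and $B$ be probabilistic automata, and let $U$ be an unambiguous automaton for their ratio. Then $D(A\|B)$ can be computed with $O(|A|^3|U|^3)$ operations of the entropy semiring.*

**Proof.** Replace each weight $w$ of $A$ by $(w,0)$ and each weight $w$ of $U$ by $(1,\log w)$. Intersect the two automata and trim the result. A string $x\in\operatorname{supp}A$ receives the weight $(A(x),A(x)\log R(x))$.

The first components form a trim non-negative automaton of total mass $1$, so its transition matrix has spectral radius less than $1$. All sums over paths thus converge absolutely in both components. The cubic algorithm of [Cortes et al., 2008, Section 4.2] applies and returns $(1,D(A\|B))$. □

For example, let $B$ be inherently ambiguous, and obtain $A$ by rescoring $B$ with a positive $n$-gram model and normalizing. Then $A$ is inherently ambiguous too, but the ratio is deterministic.

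### 4.2. *Block Decompositions*

We need a criterion for unambiguity that does not assume the series to be rational.

**Definition 8.** *A* block *of a non-negative series $R$ is a set $X\times Y\subseteq\Sigma^*\times\Sigma^*$ on which $R(xy)$ is either identically zero or of the form $\xi(x)\zeta(y)$ with $\xi,\zeta>0$. A* block decomposition *is a pair of finite covers $(X_i)$ and $(Y_j)$ of $\Sigma^*$ such that every $X_i\times Y_j$ is a block.*

The construction in the next proof follows the canonical bimachine of Reutenauer and Schützenberger [1991].

**Lemma 9.** *A non-negative series $R$ is unambiguous if and only if it has a block decomposition.*

**Proof.** Take an unambiguous automaton for $R$. Classify $x$ by the set of states it reaches, and $y$ by the set of states from which it is accepted. These two sets share at most one state. If they share none, then $R(xy)=0$. Otherwise $R(xy)$ is the product of the forward and backward weights at the common state. This gives a block decomposition.

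Conversely, take a block decomposition. We may assume that both covers are partitions into non-empty sets.

Write $x\approx x'$ if $R(xy)$ and $R(x'y)$ vanish for the same strings $y$ and the function

$$\kappa_{x,x'}(y)=R(xy)/R(x'y),$$

defined as $0$ where both vanish, takes finitely many values. This is an equivalence relation. For each letter $\sigma$,

$$\kappa_{x\sigma,x'\sigma}(y)=\kappa_{x,x'}(\sigma y),\tag{4}$$

so $\approx$ is a right congruence. If $x,x'\in X_i$, then $x\approx x'$ and $\kappa_{x,x'}$ is constant on each $Y_j$. In particular, $\approx$ has finite index.

Write $y\equiv y'$ if $\kappa_{x,x'}(y)=\kappa_{x,x'}(y')$ for all $x\approx x'$. By (4), this is a left congruence. Fix $z_i\in X_i$ for each $i$. If $x\approx x'$ with $x\in X_i$ and $x'\in X_l$, then

$$\kappa_{x,x'}=\kappa_{x,z_i}\,\kappa_{z_i,z_l}\,\kappa_{z_l,x'}.$$

The class of $y$ is therefore determined by the set $Y_j$ containing it and by the values $\kappa_{z_i,z_l}(y)$ for $z_i\approx z_l$. So $\equiv$ also has finite index.

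Choose a representative $x_p$ of each $\approx$-class $p$, with $\epsilon$ representing its own class. Define an automaton on the pairs $(p,q)$, where $q$ is a $\equiv$-class:

- the states $([\epsilon],q)$ are initial, with weight $1$;
- the states $(p,[\epsilon])$ are final, with weight $R(x_p)$;
- for all $p,q,\sigma$, a transition labeled $\sigma$ goes from $(p,\sigma q)$ to $(p\sigma,q)$, and its weight is the value of $\kappa_{x_p\sigma,\,x_{p\sigma}}$ on $q$.

A string $\sigma_1\cdots\sigma_n$ labels exactly one successful path, whose $i$th state is $([\sigma_1\cdots\sigma_i],[\sigma_{i+1}\cdots\sigma_n])$. Applying the identity

$$R(x_p\sigma y)=\kappa_{x_p\sigma,\,x_{p\sigma}}(y)\,R(x_{p\sigma}y)$$

once for each letter shows that this path has weight $R(\sigma_1\cdots\sigma_n)$. □

### 4.3. *Decidability*

**Theorem 10.** *Given non-negative automata $A$ and $B$ with rational weights, it is decidable whether their ratio is unambiguous.*

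**Proof.** With the notation of (2), define the polynomial

$$\Delta(u,u',v,v')=a(u,v)a(u',v')b(u,v')b(u',v)-b(u,v)b(u',v')a(u,v')a(u',v).$$

Suppose that the support of $u_x$ is constant on $X$ and that of $v_y$ is constant on $Y$. Then $X\times Y$ is a block of $R$ exactly when $\Delta(u_x,u_{x'},v_y,v_{y'})=0$ for all $x,x'\in X$ and $y,y'\in Y$. Indeed, both conditions hold if $A(xy)$ or $B(xy)$ vanishes there. Otherwise, the equation says that the $2\times2$ minors of $(R(xy))$ vanish.

Let $U_1,\dots,U_r$ and $V_1,\dots,V_s$ be the irreducible components of the Zariski closures of $\{u_x\}$ and $\{v_y\}$ in $\mathbb C^Q$. We claim that $R$ is unambiguous if and only if

$$\Delta=0\ \text{ on }\ U_k\times U_k\times V_l\times V_l\quad\text{for all }k,l.\tag{5}$$

If (5) holds, classify $x$ by the support of $u_x$ and by a component containing $u_x$, and classify $y$ similarly. This is a block decomposition.

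Conversely, take a block decomposition and refine it by supports. Let $\overline X_i$ and $\overline Y_j$ be the Zariski closures of the corresponding sets of vectors. Then $\Delta$ vanishes on $\overline X_i\times\overline X_i\times\overline Y_j\times\overline Y_j$. By irreducibility, each $U_k$ lies in some $\overline X_i$ and each $V_l$ in some $\overline Y_j$. This gives (5), and the claim follows from Lemma 9.

Hrushovski et al. [2018] give an algorithm that computes equations for the Zariski closure of a semigroup generated by finitely many rational matrices. Apply it to the identity and the transition matrices of the disjoint union of $A$ and $B$. Elimination then yields the closures of $\{u_x\}$ and $\{v_y\}$. Their components can be computed over $\overline{\mathbb Q}$, and (5) can be tested, by standard Gröbner basis methods. □

## 5. Arbitrary Probabilistic Automata

We treat several divergences together. Consider a finite sum

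$$\varphi(t)=\sum_ic_i\,t^{\alpha_i}(\log t)^{k_i}\qquad(t>0),\tag{6}$$

with real $c_i\neq0$ and distinct pairs $(\alpha_i,k_i)\in\mathbb R\times\mathbb N$. Call $\varphi$ *transcendental* if some $k_i$ is positive or some $\alpha_i$ is irrational. The relative entropy corresponds to $\varphi(t)=t\log t$.

Condition (3) gives relations between logarithms of individual real numbers, about which little is known. The idea of the proof is to extend these relations from the countable set of vectors $u_x$ to finitely many cells. There they become relations between functions, and Theorem 2 applies.

### 5.1. *Two Finiteness Lemmas*

The first lemma is a known Noetherianity property (see [Tougeron, 1991]). We include the short proof.

**Lemma 11.** *Let $\mathcal F$ be a possibly infinite set of definable analytic functions on a definable open set $\Omega$. Its common zero set $Z$ is a finite union of cells.*

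**Proof.** It suffices to show that $Z\cap C$ is a finite union of cells for every cell $C\subseteq\Omega$. We use induction on $\dim C$. If all functions of $\mathcal F$ vanish on $C$, then $Z\cap C=C$. Otherwise, pick $f\in\mathcal F$ that does not. By the identity theorem, $C\cap\{f=0\}$ has empty interior in $C$. It is thus a finite, possibly empty, union of cells of smaller dimension, and the induction hypothesis applies to each. □

**Lemma 12.** *Let $\varphi$ be transcendental and let $V$ be a finite-dimensional space of analytic functions on a cell. Let $\mathcal H$ be a set of quotients of positive elements of $V$. If the functions $\varphi(h)$, $h\in\mathcal H$, generate a field of finite transcendence degree, then $\mathcal H$ is finite up to constant factors.*

**Proof.** Let $F$ be the field generated by $V$ over $\mathbb R$. Let $F'$ be obtained from $F$ by adjoining $\varphi(h)$ and $h^\rho$ for all $h\in\mathcal H$ and $\rho\in\mathbb Q$. Its transcendence degree $\tau$ is finite.

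*Step 1: modulo constants, the functions $\log h$ span a finite-dimensional space over $\mathbb R$.* Choose reals $\beta_1,\dots,\beta_r$, with $r\ge0$, such that $1,\beta_1,\dots,\beta_r$ are linearly independent over $\mathbb Q$ and

$$\alpha_i=\rho_i+\sum_lm_{il}\beta_l,\qquad\rho_i\in\mathbb Q,\quad m_{il}\in\mathbb Z.$$

For a non-constant $h\in\mathcal H$, consider the following Laurent polynomial over $F'$:

$$P_h(T_0,\dots,T_r)=\sum_ic_ih^{\rho_i}\,T_0^{k_i}T_1^{m_{i1}}\cdots T_r^{m_{ir}}.$$

Terms with the same monomial have distinct exponents $\rho_i$. They cannot cancel, because the range of $h$ contains an interval. Since $\varphi$ is transcendental, $P_h$ is therefore non-constant. Moreover,

$$P_h(\log h,h^{\beta_1},\dots,h^{\beta_r})=\varphi(h)\in F'.$$

So the $r+1$ functions $\log h,h^{\beta_1},\dots,h^{\beta_r}$ have transcendence degree at most $r$ over $F'$.

Suppose that $\log h_1,\dots,\log h_k$ are linearly independent over $\mathbb R$ modulo constants, with $k\ge1$. Then the $k(r+1)$ functions $\log h_j$ and $\beta_l\log h_j$ are linearly independent over $\mathbb Q$ modulo constants. Together with their exponentials, they lie in a field of transcendence degree at most $\tau+kr$. Theorem 2 gives $k(r+1)<\tau+kr$, that is, $k<\tau$.

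*Step 2: the same holds over $\mathbb Q$.* By Step 1, all the functions $h$ and $\log h$ lie in a single field of finite transcendence degree. By Theorem 2, this bounds the number of functions $\log h$ that can be linearly independent over $\mathbb Q$ modulo constants. Hence there are $h_1,\dots,h_k\in\mathcal H$ such that each $h\in\mathcal H$ satisfies a relation

$$h^e=c\,h_1^{e_1}\cdots h_k^{e_k},\tag{7}$$

with integers $e\ge1$ and $e_1,\dots,e_k$, and a constant $c>0$.

*Step 3: finiteness.* The field $F$ is finitely generated, so it is the function field of a normal projective variety over $\mathbb R$. An element of $F$ whose divisor is zero is algebraic over $\mathbb R$. It is then real, since $-1$ is not a square in $F$. So the divisor of $h$ determines $h$ up to a constant factor.

By (7), the divisor of each $h\in\mathcal H$ involves only the finitely many prime divisors that occur in $h_1,\dots,h_k$. The order along one prime divisor takes at most $\dim V$ values on $V\setminus\{0\}$, because elements of distinct orders are linearly independent. It thus takes finitely many values on $\mathcal H$. Hence only finitely many divisors occur. □

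### 5.2. *Characterization*

**Theorem 13.** *Let $A$ and $B$ be non-negative automata with real weights and ratio $R$, and let $\varphi$ be transcendental. Let $g(x)=B(x)\varphi(R(x))$ on $\operatorname{supp}R$ and $g(x)=0$ elsewhere. The following are equivalent:*

1. *$R$ is unambiguous;*
2. *$g$ admits a shortest-distance formulation over the entropy semiring;*
3. *$g$ admits a shortest-distance formulation over some tame semiring;*
4. *$g$ is computed by a register machine;*
5. *$g$ has finite algebraic rank.*

**Proof.** Assume (1). Extended by zero outside $\operatorname{supp}R$, each series $R^{\alpha_i}$ is rational. So is $\log R$: replace each weight $w$ of an unambiguous automaton for $R$ by $(1,\log w)$ and apply Lemma 4. Thus $g$ is a linear combination of products of rational series. Lemma 4 now gives (2). The implications (2) ⇒ (3) ⇒ (4) ⇒ (5) follow from Lemmas 4 and 6.

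Assume that $g$ has algebraic rank at most $m$. We construct a block decomposition of $R$. The strings $x$ with $u_x=0$ form a zero block with $\Sigma^*$. For a non-empty $S\subseteq Q$, let $X_S$ be the set of strings $x$ such that $u_x$ has support $S$. We view these vectors as points of $\Omega=(0,\infty)^S$.

Each linear form $a(\cdot,v_y)$ or $b(\cdot,v_y)$ is either zero or positive on $\Omega$. Let $Y_S$ be the set of strings $y$ for which both are positive. For $y\in Y_S$, define

$$h_y(u)=\frac{a(u,v_y)}{b(u,v_y)},\qquad g_y(u)=b(u,v_y)\,\varphi(h_y(u)).$$

These functions are definable and analytic on $\Omega$. Let $x\in X_S$. If $y\notin Y_S$, then $R(xy)=0$. If $y\in Y_S$, then

$$R(xy)=h_y(u_x),\qquad g(xy)=g_y(u_x).\tag{8}$$

Let $\mathcal F$ consist of all real polynomials in the functions $g_y$ that vanish at every $u_x$, $x\in X_S$. By Lemma 11, its common zero set is a finite union of cells. These cells cover all the points $u_x$, $x\in X_S$.

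Let $C$ be one of them. By (3) and (8), any $m+1$ of the functions $g_y$ satisfy a non-trivial polynomial relation at all these points. By the definition of $\mathcal F$, the relation holds on all of $C$. Hence the restrictions $g_y|_C$ generate a field of transcendence degree at most $m$.

Adjoining the coordinate functions keeps the transcendence degree finite, and the resulting field contains every $\varphi(h_y|_C)$. Apply Lemma 12 with $V$ the span of the coordinate functions on $C$. It shows that $Y_S$ splits into finitely many classes, within each of which the functions $h_y|_C$ are proportional.

By (8), the set $\{x\in X_S:u_x\in C\}$ forms a block with each of these classes. It also forms a zero block with $\Sigma^*\setminus Y_S$. There are finitely many pairs $(S,C)$, so a common refinement of their partitions of the strings $y$ yields a block decomposition. Lemma 9 gives (1). □

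**Corollary 14.** *Let $A$ and $B$ be probabilistic automata with $\operatorname{supp}A\subseteq\operatorname{supp}B$. A shortest-distance formulation exists for the terms of:*

(a) *the relative entropy, if and only if the ratio is unambiguous;*

(b) *the symmetrized relative entropy, when the supports are equal, if and only if the ratio is unambiguous;*

(c) *the cross-entropy $-\sum_xA(x)\log B(x)$, if and only if the restriction of $B$ to $\operatorname{supp}A$ is unambiguous;*

(d) *the entropy of $A$, if and only if $A$ is equivalent to an unambiguous automaton.*

**Proof.** For (a) and (b), take $\varphi(t)=t\log t$ and $\varphi(t)=(t-1)\log t$. For (c), apply the theorem to the pair $(A\cap B,A)$ with $\varphi(t)=-\log t$. Part (d) is (c) with $B=A$. □

### 5.3. *Comparison with Previous Work*

The closest results characterize the unambiguity of a single rational series $f$. Bell and Smertnig [2021] proved that it is equivalent to the non-zero values of $f$ lying in a finitely generated group, and also to the rationality of $1/f$ on the support. They later proved it decidable using a closure of the reachable vectors [Bell and Smertnig, 2023], an approach that Theorem 10 follows. Guttenberg et al. [2026] gave a pumping characterization and a PSPACE algorithm over $\mathbb Q$. In the tropical setting, Lombardy and Mairesse [2006] proved that a series that is both max-plus and min-plus rational is unambiguous.

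These results do not concern logarithms or irrational powers, and they start from an automaton for the series in question. In Theorems 10 and 13, the ratio is not assumed to be rational. Theorem 13 also assumes only polynomial relations among the values of $g$, and makes no arithmetic assumption on the weights.

## 6. Entropy by Length

A breadth-first shortest-distance computation adds the paths of length $n$ at its $n$th round. Suppose that we only require these paths to contribute

$$H_n(A)=-\sum_{|x|=n}A(x)\log A(x),$$

with no correspondence between paths and strings. By Lemma 4 over a one-letter alphabet, $H_n(A)$ must then satisfy a linear recurrence with constant coefficients.

We consider a weaker condition still. A sequence $(c_n)$ is *holonomic* if there are real polynomials $P_0,\dots,P_r$, with $P_r\ne0$, such that

$$\sum_{l=0}^rP_l(n)\,c_{n+l}=0\qquad(n\ge0).\tag{9}$$

Gerhold [2004] showed that $\log n$ is not holonomic, assuming a conjecture of transcendental number theory, and Flajolet et al. [2005] gave an unconditional analytic proof. Like Gerhold's, our argument rests on the independence of the logarithms of primes. A known rank bound takes the place of the conjecture.

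### 6.1. *Matrices of Logarithms*

The following theorem is stated as in [Dasgupta, 2023, Theorem 1.6], in the square case.

**Theorem 15 ([Waldschmidt, 1981, Masser, 1981]).** *Let $M$ be a $k\times k$ matrix of logarithms of algebraic numbers with rank less than $k/2$. Then there are $T,T'\in\mathrm{GL}_k(\mathbb Q)$ such that $TMT'$ has a zero block of size $k'\times k''$ with $k'+k''>k$.*

Let $\mathcal L$ be the vector space over $\mathbb Q$ with basis $\{\log p:p\text{ prime}\}$. For $c\in\mathcal L$, let $\widehat c$ be the linear form obtained by replacing each $\log p$ by an indeterminate $Z_p$.

**Lemma 16.** *If a sequence $(c_n)$ in $\mathcal L$ is holonomic, then only finitely many indeterminates occur in the forms $\widehat c_n$.*

**Proof.** We first note that every matrix $M$ over $\mathcal L$ satisfies

$$\operatorname{rank}\widehat M\le2\operatorname{rank}M,\tag{10}$$

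where the left side is computed over the field $\mathbb Q(Z_p:p\text{ prime})$. Indeed, take a $k\times k$ submatrix $M'$ with $k>2\operatorname{rank}M$. Theorem 15 applies to $M'$. Since $c\mapsto\widehat c$ is $\mathbb Q$-linear, $T\widehat{M'}T'$ has the same zero block as $TM'T'$. So $\widehat{M'}$ is singular.

Assume (9), with all degrees at most $e$, and fix $N>2(r+e)$. Let $M$ have rows indexed by $n\ge0$, columns indexed by the pairs $0\le i,j<N$, and entries $n^jc_{n+i}$. For $i<N-r$ and $j<N-e$, equation (9) gives

$$\sum_{l=0}^rn^jP_l(n+i)\,c_{n+i+l}=0\qquad(n\ge0).$$

This is a linear relation among the columns of $M$. The lexicographically largest column that it involves is $(i+r,\,j+\deg P_r)$, so these relations are independent. Therefore

$$\operatorname{rank}M\le N^2-(N-r)(N-e)\le(r+e)N.$$

By (10), $\widehat M$ has rank less than $N^2$. There are thus rational functions $\gamma_{ij}$ in the $Z_p$, not all zero, such that

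$$\sum_{i,j}\gamma_{ij}\,n^j\,\widehat c_{n+i}=0\qquad(n\ge0).$$

The leading coefficient of this recurrence is a non-zero polynomial in $n$, so it vanishes for only finitely many $n$. All the $\widehat c_n$ therefore lie in the field generated by the $\gamma_{ij}$ and finitely many initial terms. These generators involve finitely many indeterminates. □

### 6.2. *Dichotomy*

**Theorem 17 ([Bell and Smertnig, 2021]).** *If the non-zero values of a weighted automaton over $\mathbb Q$ lie in a finitely generated subgroup of $\mathbb Q^\times$, then it is equivalent to an unambiguous automaton over $\mathbb Q$.*

**Theorem 18.** *Let $A$ and $B$ be non-negative automata with rational weights and $\operatorname{supp}A\subseteq\operatorname{supp}B$. Let*

$$c_n=\sum_{x\in\Sigma^n\cap\operatorname{supp}A}A(x)\log B(x).$$

*If the restriction of $B$ to $\operatorname{supp}A$ is unambiguous, then $(c_n)$ satisfies a linear recurrence with constant coefficients. Otherwise, $(c_n)$ is not holonomic.*

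**Proof.** In the first case, the series $A\log B$ is rational by Corollary 14(c) and Lemma 4. Identifying all letters gives an automaton for $(c_n)$ over one letter, and hence a linear recurrence.

Now suppose that $(c_n)$ is holonomic. With $\nu_p$ denoting the $p$-adic valuation, the coefficient of $Z_p$ in $\widehat c_n$ is

$$\sum_{x\in\Sigma^n\cap\operatorname{supp}A}A(x)\,\nu_p(B(x)).\tag{11}$$

By Lemma 16, there is a finite set of primes $\Pi$ such that (11) vanishes for all $n$ and all $p\notin\Pi$. Enlarge $\Pi$ to contain the primes dividing the denominators of the weights of $B$. For $p\notin\Pi$, every term of (11) is then non-negative, so every term is zero.

Thus $B(x)$ lies in the group generated by $\Pi$ for every $x\in\operatorname{supp}A$. Since $\operatorname{supp}A$ is regular, the restriction of $B$ to it is computed by an automaton over $\mathbb Q$. Theorem 17 provides an equivalent unambiguous automaton. Replacing its weights by their absolute values makes it non-negative without changing its series. □

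**Corollary 19.** *Assume that all weights and parameters are rational.*

(a) *For a probabilistic automaton $A$, the sequence $H_n(A)$ is holonomic if and only if $A$ is equivalent to an unambiguous automaton.*

(b) *The block entropies $H(W_1,\dots,W_n)$ of a hidden Markov process are holonomic if and only if the series $x\mapsto\Pr[W_1\cdots W_{|x|}=x]$ is unambiguous.*

(c) *The properties in* (a) *and* (b) *are decidable in polynomial space.*

(d) *If one of the probabilistic automata $A$ and $B$ is unambiguous, the contributions to $D(A\|B)$ by length are holonomic if and only if the ratio is unambiguous.*

**Proof.** Parts (a) and (b) are the case $B=A$ of Theorem 18. Part (c) follows because equivalence to an unambiguous automaton over $\mathbb Q$ is decidable in polynomial space [Guttenberg et al., 2026].

For (d), each contribution is a difference of two sums, those of $A\log A$ and $A\log B$. Holonomic sequences form a vector space. If $A$ is unambiguous, the first sum is holonomic, and the second is holonomic exactly when the restriction of $B$ to $\operatorname{supp}A$ is unambiguous. If $B$ is unambiguous, the second is holonomic, and the first is holonomic exactly when the series of $A$ is unambiguous. By closure under products and reciprocals, each condition is equivalent to the unambiguity of the ratio. □

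As an illustration, take the stationary binary Markov chain that changes state with probability $s$, observed through a binary symmetric channel with error probability $\delta$. Let $s$ and $\delta$ be rational numbers in $(0,1)$ other than $1/2$. Let $T$ be the transition matrix and $E=\operatorname{diag}(1-\delta,\delta)$. Then

$$\Pr[0^n]=\tfrac12\,z^{\top}\big(E^{1/2}TE^{1/2}\big)^{n-1}z,\qquad z=E^{1/2}\mathbf 1.$$

The matrix in parentheses is symmetric, invertible and has positive entries, so its eigenvalues satisfy $\lambda_1>|\lambda_2|>0$. The vector $z$ is not an eigenvector, because the two entries of $TE\mathbf 1$ differ by $(1-2s)(1-2\delta)$. Both eigenvalues thus occur in $\Pr[0^n]$, which is geometric along no arithmetic progression. The block entropies of this process are therefore not holonomic.

### 6.3. *Remarks*

The hypothesis of Corollary 19(d) cannot be dropped. Over four letters, with $i+j=n$, define probabilistic automata by

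$$A(\mathtt{ca}^n)=\frac{n+1}{8\cdot2^n},\quad A(\mathtt{da}^i\mathtt b^j)=\frac1{8\cdot2^n},\quad B(\mathtt{ca}^n)=\frac1{14\cdot2^n},\quad B(\mathtt{da}^i\mathtt b^j)=\frac{n+1}{14\cdot2^n}.$$

The ratio equals $\frac74(n+1)$ on $\mathtt{ca}^n$, so it is not unambiguous. Yet the terms in $\log(n+1)$ cancel, and the strings of length $n+1$ contribute $(n+1)2^{-n-2}\log\frac74$.

Our results concern the terms of the sum and their totals by length. They make no claim about the arithmetic nature of the single number $D(A\|B)$, or about the cost of approximating it.

## 7. Norms of a Probabilistic Automaton

Cortes et al. [2008] extend their algorithm to the norms $\bigoplus_x\Phi(A(x))$, where $\Phi$ is a monoid morphism and $A$ is unambiguous. Theorem 13 applies here too, because every definable morphism leads to a function of the form (6).

**Theorem 20.** *Let $\mathbb K$ be a tame semiring with readout $\theta$. Let $\Phi:((0,\infty),\times)\to(\mathbb K,\otimes)$ be a definable monoid morphism, and let $\varphi=\theta\circ\Phi$. Suppose that $\varphi$ is not a linear combination of rational powers of $t$. Then, for every probabilistic automaton $A$, the series $\varphi(A(x))$, extended by zero outside $\operatorname{supp}A$, admits a shortest-distance formulation if and only if $A$ is equivalent to an unambiguous automaton.*

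**Proof.** Let $\psi(z)=\varphi(e^z)$. We have $\psi(z+z')=\theta(\Phi(e^z)\otimes\Phi(e^{z'}))$. By Lemma 4, the translates of $\psi$ span a finite-dimensional space $\mathcal E$, which consists of definable functions.

The points near which some element of $\mathcal E$ fails to be $C^1$ form a finite set. This set is invariant under translation, so it is empty. A derivative of an element of $\mathcal E$ is a pointwise limit of elements of $\mathcal E$, and so belongs to $\mathcal E$. Thus differentiation acts on $\mathcal E$.

A non-real eigenvalue $\mu+i\omega$ of this action would place $e^{\mu z}\cos\omega z$ in $\mathcal E$. That function is not definable, since its zero set is infinite and discrete. Hence $\psi$ is a linear combination of functions $z^ke^{\alpha z}$ with $\alpha$ real, and $\varphi$ has the form (6). By hypothesis, $\varphi$ is transcendental. Apply Theorem 13 with $B$ the one-state automaton assigning $1$ to every string. □

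The $L_\alpha$-norm, for $\alpha>0$, corresponds to $\varphi(t)=t^\alpha$. There are two cases.

(a) If $\alpha$ is irrational, no inherently ambiguous automaton admits a shortest-distance formulation.

(b) If $\alpha=p/q$ with $p,q$ positive integers, some inherently ambiguous automata do. Let $A(\mathtt a^n)=c\,(n+1)^q2^{-n}$, where $c$ is the normalizing constant. Then $A(\mathtt a^n)^\alpha=c^\alpha(n+1)^p2^{-\alpha n}$ is a rational series.

## 8. Conclusion

The relative entropy of two probabilistic automata admits a shortest-distance formulation exactly when their likelihood ratio is unambiguous, and no tame semiring reaches further than the entropy semiring. For the entropy itself, the automata treated by Cortes et al. are, up to equivalence, the only ones that the method can handle. With rational weights, this remains true when only the totals by length are required.

Three questions remain open here. We have no complexity bound for Theorem 10. We do not know how much smaller a shortest-distance formulation can be than the smallest unambiguous automaton for the ratio. And we do not know whether Theorem 18 holds for arbitrary real weights.

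## References

James Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

Jason Bell and Daniel Smertnig. Noncommutative rational Pólya series. *Selecta Mathematica*, 27, 2021. arXiv:1906.07271.

Jason Bell and Daniel Smertnig. Computing the linear hull: deciding Deterministic? and Unambiguous? for weighted automata over fields. In *Proceedings of LICS*, 2023.

Jean Berstel and Christophe Reutenauer. *Rational Series and Their Languages*. Springer, 1988.

David Blackwell. The entropy of functions of finite-state Markov chains. In *Transactions of the First Prague Conference on Information Theory*, pages 13–20, 1957.

Michaël Cadilhac, Filip Mazowiecki, Charles Paperman, Michał Pilipczuk, and Géraud Sénizergues. On polynomial recursive sequences. In *Proceedings of ICALP*, 2020.

Rafael C. Carrasco. Accurate computation of the relative entropy between stochastic regular grammars. *Informatique Théorique et Applications*, 31(5):437–444, 1997.

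Corinna Cortes, Mehryar Mohri, Ashish Rastogi, and Michael Riley. On the computation of the relative entropy of probabilistic automata. *International Journal of Foundations of Computer Science*, 19(1):219–242, 2008.

Samit Dasgupta. Ranks of matrices of logarithms of algebraic numbers I: the theorems of Baker and Waldschmidt–Masser. arXiv:2303.02037, 2023.

Lou van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

Lou van den Dries and Chris Miller. On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics*, 85:19–56, 1994.

Jason Eisner. Expectation semirings: flexible EM for finite-state transducers. In *Proceedings of the ESSLLI Workshop on Finite-State Methods in NLP*, 2001.

Philippe Flajolet, Stefan Gerhold, and Bruno Salvy. On the non-holonomic character of logarithms, powers, and the $n$th prime function. *Electronic Journal of Combinatorics*, 11(2):A2, 2005.

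Stefan Gerhold. On some non-holonomic sequences. *Electronic Journal of Combinatorics*, 11(1):R87, 2004.

Roland Guttenberg, Nathan Lhote, Mahsa Shirmohammadi, and James Worrell. Deciding determinizability and unambiguizability of $\mathbb Q$-weighted automata in polynomial space. arXiv:2612.22120, 2026.

Ehud Hrushovski, Joël Ouaknine, Amaury Pouly, and James Worrell. Polynomial invariants for affine programs. In *Proceedings of LICS*, 2018.

Sylvain Lombardy and Jean Mairesse. Series which are both max-plus and min-plus rational are unambiguous. *RAIRO Theoretical Informatics and Applications*, 40(1):1–14, 2006.

David Masser. On polynomials and exponential polynomials in several complex variables. *Inventiones Mathematicae*, 63:81–95, 1981.

Mark-Jan Nederhof and Giorgio Satta. Kullback-Leibler distance between probabilistic context-free grammars and probabilistic finite automata. In *Proceedings of COLING*, 2004.

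Christophe Reutenauer and Marcel-Paul Schützenberger. Minimization of rational word functions. *SIAM Journal on Computing*, 20(4):669–685, 1991.

Jean-Claude Tougeron. Algèbres analytiques topologiquement noethériennes. Théorie de Khovanskii. *Annales de l'Institut Fourier*, 41(4):823–840, 1991.

Michel Waldschmidt. Transcendance et exponentielles en plusieurs variables. *Inventiones Mathematicae*, 63:97–127, 1981.

Alex J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9(4):1051–1094, 1996.
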